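# Waiting Lists for Large Peer-to-Peer Systems With Changing Preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed contribution is an asymptotically optimal way to finance an excludable public good when private values are regular and never change. We study a system of $n$ peers who come and go, and whose values are privately redrawn at Poisson times. The first-order approach to dynamic mechanism design generally fails here. We analyze a waiting list, in which a peer pays to register and may pay again, at any time, to bring forward the date of his permanent admission. Suppose that utility and cost are power laws, and that the value distribution satisfies two monotonicity conditions and one explicit inequality. We prove that no stationary, symmetric, incentive compatible, voluntary and cost-covering mechanism, however it uses history or randomization, obtains more than $1+O(1/n)$ times the welfare of the list. For nondecreasing densities the inequality is also necessary. When it fails we bound the loss explicitly. If arrivals are observed, it holds for values uniform on $[\ell,1]$ with $\ell\ge1/6$, however fast they change. In the example of Courcoubetis and Weber, where $\ell=0$, the limiting loss with observed arrivals is below 0.3%. Under corresponding conditions we also obtain the exact revenue-maximizing mechanism for a single buyer over an infinite horizon.**

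***Index Terms*—Cheap pseudonyms, dynamic mechanism design, excludable public goods, global incentive constraints, peer-to-peer (P2P), waiting lists.**

## I. Introduction

How much should a peer-to-peer (P2P) system remember about its members? It might ask the same contribution of everyone who uses it and keep no records. Or it might keep a full account of each peer, and make his access and his obligations depend on it. Is anything gained by the second course? If so, what is the best use of the records?

Courcoubetis and Weber [1] showed that when each of $n$ peers has a fixed private value, a fixed fee is within a factor $1+O(1/n)$ of the best mechanism. In a remark on repeated rounds they imagine that values are occasionally redrawn, and they apply the static mechanism in each round. They also raise the issues of arrivals, departures and cheap pseudonyms.

Once values change, the static mechanism is no longer the right benchmark. A peer knows less about his future values than about his present one, so future access can be sold at a smaller cost in information rent. The difficulty is that he can also conceal a change in his value, invent one, or report one late. The usual method, which retains only the constraints against small lies, recommends serving every peer from his first redraw onward. An excluded peer would then announce a redraw at once. To find the optimum we must deal with lies about both values and times, after every history.

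We do this for a class of distributions, and find that the system needs to remember two dates for each peer: when he registered, and when he is to be admitted. Contributions bring the second date forward, and admission is permanent. The date that a peer buys is a function of the greatest value he has had so far, given by a single equation.

Our main contribution is an upper bound that holds for randomized mechanisms and for those that link different dates in any way. The waiting list meets this bound when an explicit inequality holds. For nondecreasing densities we show that it can be improved whenever the inequality fails. In that case we do not find the exact optimum, but we bound the possible improvement.

Section II gives the model. Section III describes the waiting list, states the theorems and works through examples. Sections IV and V apply the results to file sharing and to the sale of wireless access, and Section VI concludes. The proofs are in the appendices.

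### A. Related Work

Large economies with an excludable public good and fixed values are studied in [1]–[3]. The last step of our upper bound, in which a convex function is applied to a sum of independent virtual values, is taken from [1].

The first-order approach to dynamic screening is developed in [4]–[7]. Battaglini and Lamba [8] show that it typically fails when types are highly persistent. They solve an example with three types and two periods, and study approximation by monotone contracts. Yang [9] gives conditions under which a posted price is optimal in two-period screening.

The closest work is that of Krasikov and Lamba [10]. Their buyer has Poisson redraws and consumes at one fixed date. They show that the best *deterministic* mechanism consists of a membership fee and a rising price, with purchase when the value first crosses a threshold. Our list sells each date by a rule of this form, and the rule should be credited to them. What we add is the bound over all mechanisms for a continuing service, the condition under which it is attained, and the result for large systems. We know of no earlier exact solution of this infinite-horizon problem over all mechanisms with a continuum of values. Deb [11] studies price paths for a related value process.

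Garrett [12] and Bergemann and Strack [13] study buyers who can conceal their arrival. Our second participation constraint comes from this work. Friedman and Resnick [14] show that cheap pseudonyms make it necessary for newcomers to pay dues, in a model of misbehavior. Che [15] describes mechanism design in the steady state of a market with queues. Our list has no congestion behind it, and waiting serves only to screen.

## II. A Public Good Model With Changing Preferences

The system has $n$ places. The peer in each place leaves at rate $\rho>0$ and is replaced by a newcomer. A peer's value is drawn on arrival from a distribution $F$ on $[\ell,1]$, where $0\le\ell<1$. It is drawn afresh at the points of a Poisson process, whose rate we make 1 by the choice of time unit. All these events and draws are independent. Only the peer sees his draws and their times. We write $s=1+\rho$.

Providing quantity $Q$ costs $c(n,Q)$ per unit time. A peer who has value $\theta$ and is allowed access obtains $\theta u(Q)$ per unit time. He maximizes his expected total benefit less payments.

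*Assumption 1:* $u(Q)=AQ^\alpha$ and $c(n,Q)=B_nQ^\beta$, where $A,B_n>0$ and $0<\alpha<\beta$. We put $\gamma=\beta/(\beta-\alpha)$.

*Assumption 2:* $F$ has a positive continuous density $f$ on $[\ell,1]$. The hazard rate $f/(1-F)$ is nondecreasing, and $\theta f(\theta)/F(\theta)$ is nonincreasing.

Uniform and truncated exponential distributions satisfy Assumption 2. So do densities proportional to $\theta^p$, with $p>0$ and $\ell>0$.

A *history* $h=(\theta^0;t_1,\theta^1;\ldots;t_j,\theta^j)$ lists a peer's draws and the ages at which they occurred. Let $\theta_h$ be its last value, $t_h$ the age at which that value was drawn, and $M_h$ its greatest value. Let $\Lambda$ be the measure $dF(\theta^0)\,dt_1\,dF(\theta^1)\cdots dt_j\,dF(\theta^j)$ on $0<t_1<\cdots<t_j$, summed over $j\ge0$. In the steady state, the age and history of the peer in a given place have distribution

$$\rho e^{-st}\,dt\,\Lambda(dh),\qquad t>t_h. \tag{1}$$

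A mechanism receives reports of draws. At each time it chooses $Q$, decides who has access, and takes payments of either sign. Its decisions may be random and may depend on all past arrivals, departures and reports. We consider mechanisms that are stationary, treat the places alike, keep $Q$ below some arbitrary bound, and have finite expected payments after every history.

Let $x_t(h)$ be the expected *service* received at age $t$ by a peer whose reported history is $h$. Service is $u(Q)$ if he has access and 0 otherwise. Define

$$Y(h)=\int_{t_h}^\infty e^{-st}x_t(h)\,dt,$$

$$V=\rho\int\theta_hY(h)\,\Lambda(dh),\qquad I=\rho\int_\ell^1(1-F(\theta))\,Y(\theta)\,d\theta, \tag{2}$$

where $Y(\theta)$ refers to the history with the single draw $\theta$. Thus $V$ is the mean benefit per place per unit time. We shall see that $I$ measures information rent.

A mechanism is *incentive compatible* if, after every history, it is optimal to report each draw truthfully when it occurs. We require this only of a peer who observes nothing but his own draws. Giving him more information would add constraints.

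Let $U(\theta)$ be the expected payoff of a newcomer with value $\theta$. We treat two participation constraints:

$$\text{(a)}\quad U(\theta)\ge0\ \text{ for all }\theta,\qquad\qquad\text{(b)}\quad U(\theta)\ge \frac1s\,EU\ \text{ for all }\theta. \tag{3}$$

Constraint (a) applies when arrivals are observed and an offer can be made once only. Constraint (b) applies when pseudonyms are cheap. A peer can then stay away until his next draw, which precedes his departure with probability $1/s$, and present himself as a newcomer. Put $\omega=1$ in case (a) and $\omega=s/\rho$ in case (b).

Lemma 2 in Appendix I gives $EU=U(\ell)+I/\rho$. In either case, therefore, $\rho EU\ge\omega I$. Mean payments per place per unit time are $V-\rho EU$. So a mechanism that covers its cost on average must satisfy

$$n(V-\omega I)\ge E\,c(n,Q). \tag{4}$$

Let $\Phi_n$ be the supremum of the welfare $nV-E\,c(n,Q)$ over incentive compatible mechanisms that satisfy the chosen constraint in (3) and cover their cost on average.

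## III. The Waiting List and Its Optimality

### A. A Scheme of Admission Dates

Define

$$m(b)=\int_\ell^b\theta\,dF(\theta),\qquad G(b)=\int_b^1(1-F(\theta))\,d\theta,\qquad H(b,t)=m(b)e^{tF(b)}.$$

Summing over the number of draws shows that

$$\int\theta_h\,1\{M_h\le b,\ t_h\le t\}\,\Lambda(dh)=H(b,t). \tag{5}$$

Fix a parameter $k\ge0$. Let $a(t)$ minimize $H(b,t)+kG(b)$ over $b\in[\ell,1]$. The derivative in $b$ is

$$f(b)\left[e^{tF(b)}\big(b+t\,m(b)\big)-k\,\frac{1-F(b)}{f(b)}\right].$$

The bracket is strictly increasing in $b$, so the minimizer is unique. If $k\le\ell f(\ell)$, then $a(t)=\ell$ for all $t$. Otherwise $a$ decreases continuously and strictly from $a(0)\in(\ell,1)$ toward $\ell$. Its inverse $\tau(b)$ is then the solution of

$$e^{\tau F(b)}\big(b+\tau\,m(b)\big)=k\,\frac{1-F(b)}{f(b)},\qquad \ell<b<a(0), \tag{6}$$

with $\tau(\ell)=\infty$. For $b\ge a(0)$ put $\tau(b)=0$.

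The *waiting list* provides a constant quantity $Q$ and has three rules.

1. A newcomer registers by paying $\phi\,u(Q)$, where
$$\phi=\int_0^\infty\big(e^{-\rho t}-\omega e^{-st}\big)G(a(t))\,dt .$$
His admission date is initially infinite.

2. At any age $t$ he may advance his admission date from $r_2$ to any $r_1\in[t,r_2)$ by paying $u(Q)\int_{r_1}^{r_2}p(t,r)\,dr$, where
$$p(t,r)=e^{-s(r-t)}a(r)+\big(e^{-\rho(r-t)}-e^{-s(r-t)}\big)\int\min\{\theta,a(r)\}\,dF(\theta). \tag{7}$$

3. From his admission date onward he has access and pays nothing more.

*Lemma 1:* Under Assumption 2, all these payments are nonnegative. It is optimal for a registered peer, whenever he draws $\theta$ at age $t$, to advance his date to $\max\{t,\tau(\theta)\}$ if it is later than that. He then has access at age $t$ exactly when his greatest value so far is at least $a(t)$. Constraint (3) holds, with $\rho EU=\omega I$. Moreover $V=u(Q)V_k$ and $I=u(Q)I_k$, where

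$$V_k=m(1)-\rho\int_0^\infty e^{-st}H(a(t),t)\,dt,\qquad I_k=\rho\int_0^\infty e^{-st}G(a(t))\,dt. \tag{8}$$

The proof is in Appendix II. As usual, an indifferent peer acts as the planner recommends.

Put $L(k)=V_k-kI_k$. The planner chooses $k^*$ and $Q^*$ to

$$\underset{0\le k<\omega}{\text{minimize}}\ \frac{L(k)^\gamma}{\omega-k}\qquad\text{and then}\qquad\underset{Q\ge0}{\text{maximize}}\ \{nL(k^*)u(Q)-c(n,Q)\}. \tag{9}$$

Note that $k^*$ does not depend on $n$. Let $\Phi_n^*$ be the welfare of the resulting list.

To state the condition for optimality, let

$$\Psi(b,d)=\int_0^dH(b,t)\,dt,\qquad w=\frac{\partial\Psi}{\partial b},\qquad W(b,d)=\frac{\bar f(b)}{f(b)}\,w(b,d),$$

where $\bar f(b)=\max_{\theta\le b}f(\theta)$. The condition is

$$(b-\ell)\,W(b,\tau(b))\le\ell+\Psi(b,\tau(b))\qquad\text{for all }b\in(\ell,a(0)). \tag{10}$$

We measure the extent to which it fails by

$$\delta(b,d)=\max_{\ell\le v\le b}\Big\{F(v)\big[(b-v)W(b,d)-\Psi(b,d)\big]-m(v)\Big\}\ \ge0,$$

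$$\epsilon(k)=\frac\rho s\int_0^\infty e^{-st}\int_\ell^{a(t)}\delta(b,\tau(b)-t)\,\big(1+tF(b)\big)e^{tF(b)}\,dF(b)\,dt. \tag{11}$$

*Theorem 1:* Suppose Assumptions 1 and 2 hold. Fix any $\rho>0$ and either constraint in (3), and take $k=k^*$. The waiting list covers its cost on average, and the following hold.

(a) If (10) holds, then $\Phi_n/\Phi_n^*\le1+O(1/n)$.

(b) Whether or not (10) holds,
$$\frac{\Phi_n}{\Phi_n^*}\le\left(1+\frac{\epsilon(k^*)}{L(k^*)}\right)^{\gamma}+O(1/n).$$

(c) If (10) fails even with $w$ in place of $W$, then there is an $\eta>0$ such that $\Phi_n/\Phi_n^*\ge1+\eta$ for all $n$.

In particular, when $f$ is nondecreasing, the list is asymptotically optimal if and only if (10) holds.

The proof is in Appendix IV. It rests on the following result about a single peer, which is proved in Appendix III.

*Theorem 2:* Suppose Assumption 2 holds and $k\ge0$. There is a bounded function $T(t,h)\ge0$, with mean $ET=L(k)+\epsilon(k)$ under (1), such that every incentive compatible mechanism satisfies

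$$V-kI\le E\big[T(t,h)\,x_t(h)\big]. \tag{12}$$

If (10) holds, then $\epsilon(k)=0$.

The idea is as follows. Call a history *early* if $t_h<\tau(M_h)$, so that under the list its last draw precedes admission. Suppose no peer could be offered more than a newcomer whose value is $M_h$, so that $Y(h)\le Y(M_h)$. Then (5) and (6) would show that the benefit on all early histories is at most $k$ times the rent caused by serving newcomers below $a(0)$. We could assign these histories a virtual value of zero. The list already gives full service on all other histories.

But incentive compatibility does not imply $Y(h)\le Y(M_h)$. It gives only integral inequalities, which allow a mechanism to offer less at some values in return for more at others. The work lies in finding weights for these inequalities which show that no sequence of such trades pays. The dangerous trade is made with a peer whose value has fallen close to $\ell$. He gives up access that he would otherwise have secured, and is offered better terms should his value rise again. Condition (10) ensures that this is not worthwhile.

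### B. Numerical Examples

The calculations for this section are in Appendix V. If $F$ is uniform on $[\ell,1]$, then (10) is equivalent to

$$k(1-\ell)\le2e\ell. \tag{13}$$

With observed arrivals we have $k^*<1$. So the list is asymptotically optimal for all $\alpha$, $\beta$ and $\rho$ provided that $\ell\ge1/(2e+1)\approx0.155$.

Now take the example of [1], in which $\ell=0$, $u(Q)=\frac23\sqrt Q$ and $c(n,Q)=Q$. Suppose arrivals are observed. A fixed fee per unit time obtains $3n^2/128$, while the first-best welfare is asymptotically $n^2/36$.

If $\rho\le1$, so that a peer expects at least one redraw during his stay, then $k^*=0$. Everyone is admitted at once and the list obtains $n^2/36$.

If $\rho>1$, then $k^*>0$ and (13) fails, so the list is not asymptotically optimal. However, for every $\rho$,

$$\limsup_{n\to\infty}\ \Phi_n/\Phi_n^*\le(1+3/2048)^2<1.003. \tag{14}$$

The static solution in [1] corresponds to $k=1/3$, and excludes all peers with values below $1/4$. For this $k$, equation (6) gives the following admission dates, in units of the mean time between draws.

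| Greatest value so far | $\ge0.25$ | 0.20 | 0.15 | 0.10 | 0.05 |
|---|---|---|---|---|---|
| Admission date | 0 | 0.97 | 2.9 | 7.7 | 26.7 |

### C. Comparison With Equal Contributions

Consider any feasible scheme with a constant $Q$ and a single threshold $b$, in the following sense. A peer is not served before he has had a value of at least $b$, and a newcomer with such a value is served at least until his next draw. A fixed fee per unit time is of this kind. So is a single fee for lifetime membership.

Per unit of $u(Q)$, its value of $V-kI$ is at most that obtained by putting the constant $b$ in place of $a(t)$ in (8). Take $k=k^*$ and suppose that some peers wait, i.e., $k^*>\ell f(\ell)$. The unique minimizer $a(t)$ is then not constant, so the maximum over $b$ is some $L'<L(k^*)$. Inequality (22) below shows that the scheme obtains at most $(L'/L(k^*))^\gamma\,\Phi_n^*$. Its loss is thus a positive fraction of welfare, however large the system.

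## IV. Application to File Sharing

In the file sharing model of [1], peers pay by supplying content. Such payments cannot be refunded, and they cannot be collected from a peer who has left. The waiting list needs neither refunds nor debts. Every contribution is nonnegative and precedes the access that it buys. Yet $\Phi_n$ allows both, so under (10) they are worth at most a factor $1+O(1/n)$. We stress that the cost is covered on average, and not at every instant.

Now suppose that pseudonyms are cheap and that the planner uses $\omega=s/\rho$. Constraint (3b) rules out only one way to exploit them. The list in fact withstands any use of new names by a single peer.

To see this, note first that a second name is younger than the first. For any calendar date it therefore faces a threshold $a$, and hence a price (7), that is at least as high. The proof of Lemma 1 allows a peer to buy any set of dates under his first name, so further names are of no use to him. Second, (3b) says that $EU-sU(\theta)\le0$ for all $\theta$. Hence $e^{-\rho t}U(\theta_t)$ is a nonnegative supermartingale, where $\theta_t$ is his value at time $t$. No rule for delaying his first registration does better than registering at once.

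## V. Application to the Sale of WLAN Access

Suppose that an operator sells wireless access of fixed quality $u(Q)=1$, at no marginal cost, to one buyer. Both discount at rate $\rho$, and the buyer's value changes as above. The quantities in (2) are unchanged, and expected discounted revenue is at most $(V-\omega I)/\rho$. Since $0\le x\le1$, Theorem 2 applies directly.

*Corollary 1:* Suppose Assumption 2 holds and take $k=\omega$. The waiting list earns $L(\omega)/\rho$, and no incentive compatible mechanism satisfying (3) earns more than $(L(\omega)+\epsilon(\omega))/\rho$. If (10) holds, the list is exactly optimal. If $f$ is nondecreasing, it is optimal only if (10) holds.

The last statement follows from the construction used for Theorem 1(c), which works for every $k$. For example, with $\omega=1$ and $F$ uniform on $[\ell,1]$, the list is exactly optimal if and only if $\ell\ge1/(2e+1)$. Its admission dates do not depend on the discount rate. For $\ell=0$, the bounds in Appendix V show that it earns at least $64/65$ of the optimal revenue.

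## VI. Conclusion

When values change, a system can do better by making low-value peers wait than by excluding them with a fixed fee. Under Assumptions 1 and 2 and condition (10), a waiting list obtains all but a fraction $O(1/n)$ of what any stationary use of records could obtain.

Two questions remain. One is the exact optimum when (10) fails, for which we have only the bound of Theorem 1(b). The other is whether the weights of Appendix III have an analog when successive draws are dependent.

## Appendix I: Consequences of Incentive Compatibility

Fix a history $h$ and write $\theta=\theta_h$. For $t\ge t_h$ let

$$Y_t=\int_t^\infty e^{-sr}x_r(h)\,dr,$$

which is nonincreasing in $t$. For $t>t_h$ let $y_t(b)=Y(h;t,b)$, where $(h;t,b)$ is $h$ followed by a draw of $b$ at age $t$. Let $y_{t_h}(b)$ be the value of $Y$ when the last draw of $h$ is replaced by $b$.

*Lemma 2:* An incentive compatible mechanism has the following properties.

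(i) $y_t$ is nondecreasing, with $y_t(b)\le Y_t$ for $b<\theta$ and $y_t(b)\ge Y_t$ for $b>\theta$.

(ii) For each $b>\theta$, $D_t(b)=\int_\theta^b(y_t(v)-Y_t)\,dv$ is nonincreasing in $t\ge t_h$.

(iii) $U(b)=U(\ell)+\int_\ell^bY(v)\,dv$.

*Proof:* Let $e^{st}U_t(b)$ be the truthful continuation payoff at age $t$ after the history that defines $y_t(b)$. For $t>t_h$, let $e^{st}N_t$ be the truthful continuation payoff after $h$ when there is no new draw at $t$. Put $N_{t_h}=U_{t_h}(\theta)$.

A peer with value $b$ can imitate one with value $b'$ until his next draw, and be truthful thereafter. Their payoffs differ by $b-b'$ times the expected service before that draw or departure. Hence

$$U_t(b)\ge U_t(b')+(b-b')\,y_t(b').$$

So $y_t$ is nondecreasing and $U_t$ is an integral of it. Applied at arrival, this gives (iii).

A peer can conceal a draw, or report $\theta$ in place of it when $t=t_h$. This gives $U_t(b)\ge N_t+(b-\theta)Y_t$. He can also invent a draw of $\theta$, which gives $N_t\ge U_t(\theta)$. Thus $N_t=U_t(\theta)$, and $Y_t$ is a subgradient of $U_t$ at $\theta$. This proves (i), and shows that

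$$D_t(b)=U_t(b)-N_t-(b-\theta)Y_t.$$

In words, $e^{st}D_t(b)$ is the gain from reporting $b$ at age $t$ over behaving as $\theta$ until the next draw.

The peer could instead behave as $\theta$ until age $t'>t$, and report $b$ then if he has neither left nor had another draw. That event has probability $e^{-s(t'-t)}$, so his gain would be $e^{st}D_{t'}(b)$. Truthful reporting is optimal, and (ii) follows. ∎

## Appendix II: Proof of Lemma 1

Take $u(Q)=1$. A *right* with date $r$ and strike $z$ entitles its holder to access at age $r$ at the price $z$. To a peer of age $t\le r$ with value $b$, its worth per unit of $r$ is

$$e^{-s(r-t)}(b-z)^++\big(e^{-\rho(r-t)}-e^{-s(r-t)}\big)\int(\theta-z)^+dF(\theta). \tag{15}$$

Suppose a peer starts with one right for each date. At times determined by his reports, his portfolio is exchanged for another. Call an exchange *fair* if the increase in worth, as a function of $b$, is greatest at his current reported value, and he is charged this greatest amount.

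Under any strategy, his expected payoff is at most the worth of his first portfolio plus the expected sum of his net gains at the exchanges. Equality holds if he exercises each right when his value is at least its strike. With fair exchanges, each net gain is at most zero, and is zero if he is truthful. So truthful reporting is optimal and yields the worth of the first portfolio. The same argument applies after every history.

Start with strike $a(r)$ at each date $r$. By (15), the increase in worth from lowering this strike to 0 is greatest when $b\ge a(r)$, and its greatest value is $p(t,r)$. So it is fair to lower the strike to 0, at the price (7), as soon as the peer reports a value of at least $a(r)$. A truthful peer never exercises a right whose strike has not been lowered. Since $a$ is nonincreasing, the access and payments are exactly those of the strategy in the lemma. No other way of buying dates at the prices (7) does better.

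The peer is without access at age $t$ exactly when $M_h<a(t)$. Together with (5), this gives (8).

The mean worth of the first portfolio is $\int e^{-\rho t}G(a(t))\,dt$. Subtracting $\phi$ leaves $EU=\omega I_k/\rho$, and hence $U(\ell)=(\omega-1)I_k/\rho$. So (3) holds, with equality at $\ell$.

Finally, $G(a(t))$ is nondecreasing in $t$. Therefore $\int\rho e^{-\rho t}G(a(t))\,dt\ge\int se^{-st}G(a(t))\,dt$, and $\phi\ge0$ for both values of $\omega$. ∎

## Appendix III: Proof of Theorem 2

We ignore the null set of histories with $M_h=\ell$. If $k\le\ell f(\ell)$ there are no early histories, and only Step 5 is needed.

*Step 1: The weights.* Write $\mu(b)=m(b)/F(b)$ and $z=d\cdot F(b)$. Then

$$\Psi=\mu(b)(e^z-1),\qquad w=\frac{bf(b)}{F(b)}\left[(e^z-1)+\frac{\mu(b)}b\,\big(ze^z-e^z+1\big)\right]. \tag{16}$$

A dot will denote a derivative in $d$. Direct calculation gives

$$\dot\Psi=m+F\Psi,\qquad \dot w=\frac{\partial H}{\partial b}=f\,(b+\Psi)+Fw,\qquad\dot W=\bar f\,(b+\Psi)+FW. \tag{17}$$

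Equation (6) says that $\dot w(b,\tau(b))=k(1-F(b))$.

Put $w_t(b)=w(b,(\tau(b)-t)^+)$, and define $\Psi_t$, $W_t$, $\delta_t$ and the dotted functions similarly. We claim that $w_t(b)$ is nonincreasing in $b$.

By (6), $Z(b)=\tau(b)F(b)$ satisfies $e^Z(b+Z\mu(b))=k(1-F(b))/f(b)$ on $(\ell,a(0))$. So $Z$ is decreasing there, and $z=(Z(b)-tF(b))^+$ is nonincreasing. Next,

$$\frac{\mu(b)}b=1-\int_0^1\frac{F(vb)}{F(b)}\,dv.$$

Since $\theta f(\theta)/F(\theta)$ is nonincreasing, $F(vb)/F(b)$ is nondecreasing in $b$. So $\mu(b)/b$ is nonincreasing. Both $e^z-1$ and $ze^z-e^z+1$ are nonnegative and increasing for $z\ge0$. The claim now follows from (16).

*Step 2: A potential.* Fix an early history $h$. Write $M=M_h$ and use the notation of Appendix I. For $r,t\ge t_h$ let

$$P(r,t)=\Psi_r(M)Y_t+W_r(M)\int_\theta^M\big(y_t(v)-Y_t\big)\,dv+\int_M^1w_r(v)\,y_t(v)\,dv,$$

and define $\Pi(h)=\theta Y(h)+P(t_h,t_h)$.

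Let $g_r(v)$ equal $W_r(M)$ for $v\le M$ and $w_r(v)$ for $v>M$. By Step 1 and $W\ge w$, it is nonnegative and nonincreasing in $v$. We have

$$P(r,t)=\left(\Psi_r(M)+\int_M^1w_r(v)\,dv\right)Y_t+\int_\theta^1g_r(v)\big(y_t(v)-Y_t\big)\,dv.$$

The last term is a nonnegative mixture of the $D_t(b)$. By Lemma 2, $P$ is therefore nonnegative and nonincreasing in $t$. It is also nonincreasing and uniformly Lipschitz in $r$, and it vanishes for $r\ge\tau(M)$. For $\eta>0$ it follows that

$$\int_{t_h}^\infty\big[P(t,t)-P(t+\eta,t)\big]dt\le\int_{t_h}^\infty\big[P(t,t)-P(t+\eta,t+\eta)\big]dt\le\eta\,P(t_h,t_h).$$

Divide by $\eta$ and let $\eta\downarrow0$. Dominated convergence gives

$$\int_{t_h}^{\tau(M)}R_t\,dt\le P(t_h,t_h), \tag{18}$$

where

$$R_t=\dot\Psi_t(M)Y_t+\dot W_t(M)\int_\theta^M(y_t-Y_t)\,dv+\int_M^{a(t)}\dot w_t\,y_t\,dv.$$

*Step 3: One further draw.* Fix $t\in(t_h,\tau(M))$. The history $(h;t,b)$ is early exactly when $b<a(t)$. We show that

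$$\int_\ell^{a(t)}\Pi(h;t,b)\,dF(b)\le R_t+\delta_t(M)\,Y_t. \tag{19}$$

Drop the subscript $t$. By definition,

$$\Pi(h;t,b)=\begin{cases}(b+\Psi(M))\,y(b)+W(M)\displaystyle\int_b^M(y(v)-y(b))\,dv+\int_M^{a(t)}wy\,dv,&b\le M,\\[2ex](b+\Psi(b))\,y(b)+\displaystyle\int_b^{a(t)}wy\,dv,&b>M.\end{cases}$$

Integrate against $dF(b)$ and collect the coefficient of $y(v)\,dv$. For $v>M$ it is $f(v)(v+\Psi(v))+F(v)w(v)$, which is $\dot w(v)$ by (17). For $v<M$ it is $K'(v)$, where

$$K(v)=m(v)+F(v)\big[\Psi(M)-(M-v)W(M)\big].$$

We have $K(\ell)=0$ and $K(M)=\dot\Psi(M)$. So (19) is equivalent to

$$\int_\ell^M(y-Y)\,dK\le\dot W(M)\int_\theta^M(y-Y)\,dv+\delta(M)\,Y. \tag{20}$$

On $(\theta,M]$ the function $y-Y$ is nonnegative and nondecreasing. Almost everywhere it is thus a nonnegative mixture of indicators of intervals $(v,M]$. For each of these, (17) gives

$$K(M)-K(v)=\int_v^M(b+\Psi(M))\,dF(b)+F(v)(M-v)W(M)\le(M-v)\,\dot W(M).$$

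This accounts for the first term on the right of (20).

On $[\ell,\theta)$ the function $Y-y$ is nonincreasing and lies in $[0,Y]$. It is a mixture of indicators of intervals $[\ell,v)$, with total weight at most $Y$. By definition, $-K(v)\le\delta(M)$. This accounts for the second term and proves (19).

*Step 4: Summing over histories.* Put $e(h)=\int_{t_h}^{\tau(M)}\delta_t(M)Y_t\,dt$. From (18) and (19),

$$\theta_hY(h)+\int_{t_h}^{\tau(M)}\!\int_\ell^{a(t)}\Pi(h;t,b)\,dF(b)\,dt\le\Pi(h)+e(h).$$

To control $e$, note that $\delta(M,d)\le(M-\ell)F(M)W(M,d)\le(M-\ell)\dot W(M,d)$. Hence

$$\int_0^{\tau(M)}\delta_t(M)\,dt\le(M-\ell)W_0(M)\le\frac{M-\ell}{F(M)}\,\dot W_0(M)\le\frac{k\max f}{(\min f)^2}.$$

So $e(h)$ is at most a constant times $Y(h)$, and is $\Lambda$-integrable.

For histories with a single draw, (17) and (6) give

$$\int_\ell^{a(0)}\Pi(\theta)\,dF(\theta)=\int_\ell^{a(0)}\dot w_0(v)\,Y(v)\,dv=k\int_\ell^{a(0)}(1-F(v))\,Y(v)\,dv.$$

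Every initial part of an early history is early. Integrate the first inequality of this step over early histories with exactly $j$ redraws, and sum over $j$. The terms in $\Pi$ are nonnegative, finite by induction, and telescope. We obtain

$$\int_{\rm early}\theta_hY(h)\,\Lambda(dh)\le k\int_\ell^{a(0)}(1-F(v))\,Y(v)\,dv+\int_{\rm early}e(h)\,\Lambda(dh). \tag{21}$$

*Step 5: The virtual value.* Define

$$T(t,h)=\begin{cases}\displaystyle\int_{t_h}^{\min\{t,\tau(M_h)\}}\delta_r(M_h)\,dr,&h\text{ is early},\\[2ex]\theta_h-k\dfrac{1-F(\theta_h)}{f(\theta_h)},&h\text{ has one draw and }\theta_h\ge a(0),\\[2ex]\theta_h,&\text{otherwise.}\end{cases}$$

This is nonnegative, and it is bounded by Step 4. Substituting (21) into (2) gives (12).

It remains to find $ET$. The histories with $M_h\le b$ and $t_h\le t$ have $\Lambda$-measure $F(b)e^{tF(b)}$. By Fubini's theorem, the early histories therefore contribute exactly (11).

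For the other histories, consider the waiting list with $u(Q)=1$. On early histories it has $Y(h)=Y(M_h)$. So by (5) and (6), the left side of (21) equals the first term on the right. On all other histories it has $x=1$. These histories therefore contribute $V_k-kI_k=L(k)$.

Finally, suppose (10) holds. By (16), $\ell+\Psi(b,d)-(b-\ell)W(b,d)$ is a concave function of $e^z$. It is nonnegative at $d=0$ and at $d=\tau(b)$, and hence in between. Since $m(v)\ge\ell F(v)$, we get $\delta(b,d)=0$ for $d\le\tau(b)$. So $\epsilon(k)=0$. ∎

## Appendix IV: Proof of Theorem 1

*Covering the cost.* $L(k)$ is the maximum over threshold curves of an expression that is affine in $k$, and the maximizing curve is continuous in $k$. So $L$ is convex, with $L'(k)=-I_k$. A constant threshold $b\in(\ell,1)$ shows that $L(\omega)\ge b(1-F(b))>0$. The minimum in (9) is therefore attained. At $k=k^*$ the first-order condition is

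$$(\omega-k)I_k\le L(k)/\gamma,\qquad\text{with equality if }k>0.$$

The choice of $Q^*$ gives $c(n,Q^*)=(1-1/\gamma)\,nL(k)u(Q^*)$. By Lemma 1, mean payments are $n\big(L(k)-(\omega-k)I_k\big)u(Q^*)$. So the cost is covered, and it is covered exactly if $k>0$.

*Parts (a) and (b).* Put $\kappa=k^*/\omega$. Let $\xi(x)=\max_Q\{xu(Q)-c(n,Q)\}$, which is proportional to $x^\gamma$. If a feasible mechanism has welfare $\Phi$, then (4) gives

$$(1-\kappa)\Phi\le n(V-k^*I)-E\,c(n,Q). \tag{22}$$

For the list this is an equality, so $(1-\kappa)\Phi_n^*=\xi(nL(k^*))$.

Let $T_i$ be the value of $T$ for the peer in place $i$ at a given time. The $T_i$ are independent, identically distributed, nonnegative and bounded. By Theorem 2, the right side of (22) is at most

$$E\Big[\sum_iT_i\,u(Q)-c(n,Q)\Big]\le E\,\xi\Big(\sum_iT_i\Big).$$

Choose an integer $j\ge\gamma$. Expanding the power gives $E\big(n^{-1}\sum_iT_i\big)^j=(ET)^j+O(1/n)$. Since $ET>0$, Jensen's inequality then gives $E\big(n^{-1}\sum_iT_i\big)^\gamma\le(ET)^\gamma+O(1/n)$. This proves (b), and (a) is the case $\epsilon=0$.

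*Part (c).* Suppose that for some $M\in(\ell,a(0))$,

$$\Delta=(M-\ell)\,w(M,\tau(M))-\ell-\Psi(M,\tau(M))>0.$$

We alter the exchanges of Appendix II, again taking $u(Q)=1$. Choose a small $\eta>0$ and put $p=\ell+\eta$. Let $J_2$ be the set of dates with $a(r)\in(M+\eta,M+2\eta)$. Let $J_1$ be an interval of dates with $a(r)\in(M-2\eta,M-\eta)$. For small $\eta$, all these dates exceed $\eta$, and $p<M-2\eta$. Write $\sigma_i=\int_{J_i}e^{-sr}dr$, and take $J_1$ so short that

$$\zeta=\sigma_1(M-p)/\sigma_2<\eta.$$

The alteration affects only newcomers who report a value within $\eta$ of $M$. Their strikes on $J_1$ are lowered to $p$ in place of 0, which is a fair exchange. There are then two cases.

- Suppose the first redraw comes at an age $t<\eta$ and has value $\theta<p$. We raise the strikes on $J_1$ to $M$ and lower those on $J_2$ by $\zeta$.
- Otherwise, we lower the strikes on $J_1$ to 0 at the first redraw or at age $\eta$, whichever comes first. This is fair, and access is the same as under the list.

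In the first case, the increase in worth is a constant plus $e^{st}$ times

$$\sigma_1\big[(b-M)^+-(b-p)^+\big]+\int_{J_2}e^{-sr}\big[(b-a(r)+\zeta)^+-(b-a(r))^+\big]\,dr.$$

This is zero for $b\le p$ and negative for $p<b\le M$. For $b>M$ it is at most $-\sigma_1(M-p)+\sigma_2\zeta=0$. So this exchange can also be priced fairly. In all other respects, each strike is lowered to 0 as soon as the reported value reaches it.

By Appendix II, the new mechanism is incentive compatible and has the same function $U$ as the list.

Now consider a right with date $r$ and strike $z$, held at age $t$ by a peer with value $\theta<z$. It goes unused if no draw before $r$ reaches $z$. The expected benefit forgone is $e^{-s(r-t)}\big(\theta+\Psi(z,r-t)\big)$. So in the first case, which has positive probability, the alteration changes expected benefit by

$$e^{st}\left\{\int_{J_2}e^{-sr}\big[\Psi(a(r),r-t)-\Psi(a(r)-\zeta,r-t)\big]dr-\int_{J_1}e^{-sr}\big[\theta+\Psi(M,r-t)\big]dr\right\}.$$

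As $\eta\to0$, this is $e^{st}\sigma_1(\Delta+o(1))$, uniformly in $t<\eta$ and $\theta<p$. It is positive for small $\eta$.

Thus $V$ increases by a fraction that does not depend on $n$. Since $U$ is unchanged, payments increase too, so the same $Q^*$ is still financed. Welfare therefore increases by at least that fraction. ∎

## Appendix V: Calculations for Uniform Distributions

Let $F$ be uniform on $[\ell,1]$. Then $W=w$ and $\mu(b)=(b+\ell)/2$. By (16),

$$\ell+\Psi-(b-\ell)w=e^z\big(\ell-z\mu(b)\big).$$

So (10) says that $Z(b)\le\ell/\mu(b)$. By (6), this is equivalent to $2\mu(b)e^{\ell/\mu(b)}\ge k(1-b)$. The left side increases with $b$ and the right side decreases. Letting $b\downarrow\ell$ gives (13).

Now let $\ell=0$. Then

$$\delta(b,d)=\max_v\ \tfrac12ve^z\big[bz-v(1+z)\big]=\frac{e^zb^2z^2}{8(1+z)}.$$

In (11) we have $z=Z-tb$, where $be^Z(1+Z/2)=k(1-b)$. Use the bounds $z/(1+z)\le Z/(1+Z)$ and $z(1+Z-z)\le Z(1+Z/2)$. They show that the inner integrand of (11) is at most $kb\,q(Z)/8$, where $q(Z)=Z^2/(1+Z)$.

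Regard $b$ as a function of $Z$. We have $b\le ke^{-Z}/(1+Z/2)$ and $q'(Z)\le\frac12(1+Z/2)^2$. Hence

$$\int_0^{a(0)}b\,q(Z)\,db=\frac12\int_0^\infty q'(Z)\,b^2\,dZ\le\frac{k^2}8,$$

and so

$$\epsilon(k)\le\frac{\rho}{s^2}\cdot\frac{k^3}{64}\le\frac{k^3}{256}.$$

The constant threshold $b=k/(1+k)$ gives

$$L(k)\ge\frac{1-b^2}2-k\,\frac{(1-b)^2}2=\frac1{2(1+k)}.$$

In particular $\epsilon(1)/L(1)\le1/64$, as used in Section V.

Finally, take $\gamma=2$ and $\omega=1$. The objective in (9) is a convex function divided by a positive affine one, so the first-order condition is sufficient. Since $L(0)=1/2$ and $I_0=\rho/(2s)$, it holds at $k=0$ exactly when $\rho\le1$.

If $k=k^*>0$, then $kI_k=V_k-L(k)\le\frac12-L(k)\le kL(k)$. The first-order condition gives $L(k)=2(1-k)I_k\le2(1-k)L(k)$, so $k^*\le1/2$. Thus $\epsilon(k^*)\le1/2048$ and $L(k^*)\ge1/3$. Theorem 1(b) now gives (14).
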